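# Regions of Attraction of CBF-Based Safety Filters for a Class of Stable Three-Dimensional Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study safety filters based on control barrier functions (CBFs) for a controllable three-state, single-input linear plant with a stabilizing linear nominal controller and one affine constraint. Kiss et al. classified the planar problem and left this one open. For real nominal poles and a gain at least the slowest nominal decay rate, we show that the origin is globally asymptotically stable exactly when the constraint has no positive real zero. For complex nominal poles, we assume that the characteristic polynomial of the active mode is positive at the real pole. Every bounded trajectory then tends to an equilibrium, a periodic orbit, or a homoclinic loop. If, in addition, the filter creates a saddle whose unstable rate is not strictly between its stable rates, the planar trichotomy extends. An explicit threshold decides whether the boundary of the region of attraction is the stable manifold of a unique periodic orbit, contains a homoclinic loop, or is the stable manifold of the saddle. Arbitrarily small violations of the sign condition can produce chaotic invariant sets.

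## I. Introduction

A controller designed for performance need not respect limits on the state. A safety filter based on a control barrier function (CBF) replaces its command by the nearest input that satisfies a barrier inequality [1], [2]. This guarantees safety but not convergence: the filtered loop can acquire equilibria, limit cycles, and unbounded trajectories [3]–[5].

For linear plants and affine constraints, [6] proved global exponential stability when the nominal and active modes share a quadratic Lyapunov function, and showed that a positive real zero produces unbounded trajectories. Its simulations show that unstable complex zeros can lead to either outcome. Multiple constraints are treated in [7] and full relative degree in [8]. In three dimensions, the solution of Kalman's problem [9] applies when all convex combinations of the modes are Hurwitz, and [10], [11] study homogeneous two-mode systems. None of these works describes a region of attraction that is not the whole space.

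The closest work is that of Kiss, Mestres, Bartfai, Mousavi, and Ames [12], which builds on [13]. In the plane, they prove global stability if the zero of the constraint is nonpositive. Otherwise the region of attraction is bounded by a unique periodic orbit, a homoclinic loop, or the stable manifold of a saddle. Their proof uses the Poincaré–Bendixson theorem, and for three states they give numerical examples only.

We therefore ask: *when does this classification survive in three dimensions, where planar topology is unavailable?*

We make four contributions. Let $p$ and $\tilde p$ be the characteristic polynomials of the nominal and active modes. First, for real nominal poles and a gain at least the slowest decay rate, we characterize global stability for arbitrary zeros (Theorem 1). Second, for a complex pair and a real pole $-\lambda$ with $\tilde p(-\lambda)>0$, we prove a Poincaré–Bendixson theorem (Theorem 2). This parameter set is open, and the planar problem is its boundary $\tilde p(-\lambda)=0$. Third, on this set we extend the trichotomy of [12, Thm. 2], provided the unstable rate of the saddle is not strictly between its stable rates. For the remaining rates we prove a weaker statement (Theorem 3). Finally, we construct chaotic invariant sets with $\tilde p(-\lambda)$ negative and arbitrarily small (Theorem 4). The nominal loop there is stable, unlike that of the chaotic example in [12].

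Our main tool is a comparison principle for the roots of a polynomial attached to the state. Several ingredients have predecessors. The integral relations between the roots are three-dimensional analogues of the planar half-map characterization in [14], and the roots obey equations of Dubrovin type [15]. Deducing convergence from eventual monotonicity of two coordinates follows the theory of planar competitive maps [16]. The chaotic sets come from Sandstede's orbit-flip mechanism, reviewed in [17].

## II. Background

### A. Safety filter and normal form

Consider
$$\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf Bu,\qquad u_{\rm nom}=-\mathbf K\mathbf x,\qquad h=\mathbf c^\top\mathbf x+d,$$
with $\mathbf x\in\mathbb R^3$ and $u\in\mathbb R$. We assume that $(\mathbf A,\mathbf B)$ is controllable, $\mathbf A-\mathbf B\mathbf K$ is Hurwitz with characteristic polynomial $p$, $\mathbf c\ne\mathbf 0$, and $d>0$.

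Write $D=d/dt$ and $\phi(s)=\prod_i(s+\alpha_i)$, where the number of gains $\alpha_i>0$ is the relative degree of $h$. The filter selects the input closest to $u_{\rm nom}$ with $\phi(D)h\ge0$ [1], [2]. For relative degree one this reads $\dot h+\alpha h\ge0$.

Use controllable canonical coordinates $\boldsymbol\xi=(q,\dot q,\ddot q)$, scaled so that $h=N(D)q+d$ with $N$ monic. The roots of $N$ are the *zeros* of the constraint. With $\tilde p=\phi N$ and $d_0=\phi(0)d$, the closed loop is
$$p(D)q=v:=\max\{0,-\eta\},\qquad \eta:=(\tilde p-p)(D)q+d_0 .\tag{1}$$
We put $w:=\tilde p(D)q+d_0=\max\{0,\eta\}$ and rescale $q$ so that $d_0p(0)=1$. The *homogeneous loop* is (1) with $d_0=0$.

The filter is *active* where $\eta<0$ and *inactive* elsewhere, and $\Sigma=\{\eta=0\}$. A trajectory with integrable $v$ converges to the origin. An eventually active trajectory has $h\to0$. We denote by $\mathcal B$ the region of attraction of the origin, and abbreviate global asymptotic and global exponential stability by GAS and GES.

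### B. The margin polynomial

To each state we attach
$$\Pi(s):=s\,\frac{p(s)\tilde p(D)-\tilde p(s)p(D)}{s-D}\,q+d_0\,p(s).$$
The quotient is the Bezoutian of $p$ and $\tilde p$, a polynomial of degree at most two in each of $s$ and $D$. Hence $\Pi$ is affine in $\boldsymbol\xi$, its coefficient of $s^3$ is $\eta$, and $\Pi(0)=1$ (or $0$ in the homogeneous loop). Common factors of $p$ and $\tilde p$ divide $\Pi$. If there are none, the Bezoutian is nonsingular and $\Pi$ can serve as the state.

Applying $s-D$ gives
$$\dot\Pi(s)=s\bigl(\Pi(s)-\eta P(s)\bigr),\qquad P=\begin{cases}p,&\eta\ge0,\\ \tilde p,&\eta<0.\end{cases}\tag{2}$$
On $\Sigma$, the coefficient of $s^2$ in $\Pi$ is therefore $\dot\eta$. If a single mode $P$ is continued for all $t\ge0$, its margin has the Laplace transform
$$\hat\eta(s)=\frac{\Pi(s)|_{t=0}}{sP(s)}.\tag{3}$$

**Lemma 1** *(Elementary facts):*

1. Let $-\lambda$ be a real root of $p$ with $\tilde p(-\lambda)\ge0$. A trajectory that does not converge to the origin eventually has $\Pi(-\lambda)\le0$, strictly if $\tilde p(-\lambda)>0$. This also holds in the homogeneous loop.
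2. An eventually active trajectory exists only if $\tilde p$ has a positive root, and a bounded one only if $\tilde p(0)<0$. If $\tilde p$ has no root in $[0,\infty)$, eventually active trajectories of the homogeneous loop converge to the origin.
3. If all trajectories of the homogeneous loop converge to the origin, then all trajectories of (1) are bounded, and GAS implies GES. Conversely, GES of (1) implies GES of the homogeneous loop.

*Proof.* 1) If $\tilde p(-\lambda)=0$, then $\Pi(-\lambda)\equiv0$. Otherwise $e^{\lambda t}\Pi(-\lambda)$ has derivative $-\lambda\tilde p(-\lambda)e^{\lambda t}v\le0$. It either becomes negative and stays so, or $v$ is integrable.

2) By Landau's theorem [18, Ch. II, §5], the Laplace transform of a function of constant sign is singular at its abscissa of convergence, if this is finite. If $\tilde p$ has no positive root, (3) thus holds for all $s>0$. Its right side is positive for small $s>0$, contradicting $\eta<0$. If $\eta$ is bounded, then $s\hat\eta=\Pi/\tilde p$ is bounded and negative as $s\downarrow0$, so $\tilde p(0)<0$. In the homogeneous case of the statement, (3) has no pole in $[0,\infty)$, so $v$ is integrable.

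3) By homogeneity and compactness of the unit sphere, the homogeneous loop converges exponentially. It therefore reduces all norms by a factor of four in some time $t_1$. The two vector fields are globally Lipschitz and differ by at most $d_0$, so outside some ball (1) halves norms in time $t_1$. This gives boundedness. Under GAS, convergence is uniform on that ball and exponential near the origin, which gives GES. Conversely, scaling shows that a GES estimate is independent of $d_0$, and we let $d_0\to0$. ∎

### C. The saddle

If $z>0$ is a root of $\tilde p$, then $\Pi(z)$ is a nonconstant affine function of the state, and $\dot\Pi(z)\le z\Pi(z)$, with equality in the active zone. The states whose trajectories reach $\{\Pi(z)<0\}$ thus form a nonempty open set $\mathcal E$, and these trajectories diverge (cf. [6]).

A second equilibrium $\boldsymbol\xi^\ast$ exists exactly when $\tilde p(0)<0$. In this *saddle case*,
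$$\tilde p=(s+\mu_1)(s+\mu_2)(s-z),\qquad 0<\mu_1\le\mu_2,\quad z>0,$$
and the stable manifold $W^{\rm s}(\boldsymbol\xi^\ast)$ is locally the plane $\Pi(z)=0$. By (3), an eventually active trajectory cannot keep $\Pi(z)>0$, so it lies in $W^{\rm s}(\boldsymbol\xi^\ast)\cup\mathcal E$.

One unstable branch of the saddle lies in $\mathcal E$. The other reaches $\Sigma$ at a point $\boldsymbol\xi^{\rm u}$ with margin polynomial
$$A^{\rm u}=(1+s/\mu_1)(1+s/\mu_2).$$
Trajectories that pass close to the saddle leave along these branches, so
$$\boldsymbol\xi^{\rm u}\in\mathcal B\ \Rightarrow\ W^{\rm s}(\boldsymbol\xi^\ast)\subset\partial\mathcal B,\qquad 
\boldsymbol\xi^{\rm u}\in\mathcal E\ \Rightarrow\ W^{\rm s}(\boldsymbol\xi^\ast)\cap\partial\mathcal B=\emptyset.\tag{4}$$

## III. Main results

We treat real and complex nominal poles separately.

### A. Real nominal poles

**Theorem 1** *(Classification for real poles):* Let $p$ have real roots, the slowest being $-\lambda_1$. Suppose that $\tilde p$ has a real root in $(-\infty,-\lambda_1]$, as it does whenever some gain satisfies $\alpha_i\ge\lambda_1$. Then every trajectory is eventually active or eventually inactive. The origin is GAS if and only if no zero lies in $(0,\infty)$, and GES if and only if no zero lies in $[0,\infty)$. In the saddle case $\partial\mathcal B=W^{\rm s}(\boldsymbol\xi^\ast)$, and every trajectory outside $\overline{\mathcal B}$ diverges with $h\to0$.

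*Proof.* At the end of an active interval, $\Pi=c_2s^2+c_1s+c_0$ with $c_2,c_0\ge0$. The nominal continuation has
$$\hat\eta=\frac{c_2(s+\lambda_1)}{p}+\frac{c_1-\lambda_1c_2}{p}+\frac{c_0}{sp}.$$
The reciprocal of a monic polynomial with real roots has a positive inverse transform. So if $c_1\ge\lambda_1c_2$, the filter never activates again.

Suppose first that $\tilde p(-\lambda_1)\ge0$. By (2), $\limsup\Pi(-\lambda_1)\le0$. Thus eventually $\Pi(-\lambda_1)\le c_0=1$, which on $\Sigma$ is the required inequality.

Suppose next that $\tilde p(-\lambda_1)<0$. Then $\tilde p$ has three real roots $\nu_i$, with $\nu_1<-\lambda_1$. Let $g>0$ have the transform $1/\prod_i(s+\nu_i)$, so that $\dot g>-\nu_1g>\lambda_1g$. Consider a maximal active interval $(-S,0)$ with both ends on $\Sigma$. Reversing time in (3) gives
$$0=-\eta(-S)=c_2\dot g(S)-c_1g(S)+c_0\int_0^Sg\,dt,$$
and again $c_1\ge\lambda_1c_2$. This proves the first claim. By Lemma 1(1), both arguments also apply to every trajectory of the homogeneous loop that does not converge to the origin.

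The stability claims now follow from Lemma 1(2)–(3), since a positive zero gives $\mathcal E\neq\emptyset$ and a zero at $s=0$ gives the homogeneous loop nonzero equilibria. In the saddle case, $A^{\rm u}$ has $c_1/c_2=\mu_1+\mu_2>\lambda_1$, so $\boldsymbol\xi^{\rm u}\in\mathcal B$. The space is the disjoint union of $\mathcal B$, $W^{\rm s}(\boldsymbol\xi^\ast)$, and the open set $\mathcal E$, and (4) completes the proof. ∎

### B. Limit sets for complex nominal poles

After scaling time, we assume in the rest of this section that
$$p=(s+\lambda)p_2,\qquad p_2=s^2+2\zeta s+1,\qquad 0<\zeta<1,\qquad \tilde p(-\lambda)>0,\tag{H}$$
and we write $\omega=\sqrt{1-\zeta^2}$. For relative degree one, the sign condition is $(\alpha-\lambda)N(-\lambda)>0$. Unless $N(-\lambda)=0$, it holds for all gains on one side of $\lambda$. When $\tilde p(-\lambda)=0$, the variable $\dot q+\lambda q$ solves a planar problem, and every system classified in [12] arises in this way.

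**Theorem 2** *(Poincaré–Bendixson property):* Under (H), the limit set of every bounded trajectory is an equilibrium, a periodic orbit, or a homoclinic loop of the saddle. Such a periodic orbit or loop crosses $\Sigma$ exactly twice. In the saddle case, every unbounded trajectory lies in $\mathcal E$ and has $h\to0$. The origin is GES if and only if the homogeneous loop is asymptotically stable and (1) has no periodic orbit with two crossings.

The proof needs three lemmas. We work in the forward invariant region $\{\Pi(-\lambda)<0\}$. A point of $\Sigma$ in this region is an *exit point* if $\dot\eta>0$ and an *entry point* if $\dot\eta<0$. Its polynomial is, respectively,
$$\begin{aligned}A&=(1-s/a)(1-s/m),&&a<-\lambda<m<0,\\ B&=(1-s/\ell)(1-s/b),&&-\lambda<\ell<0<b.\end{aligned}$$
If $\dot\eta=0$, then $\Pi=1+c_1s$ with $\ddot\eta=c_1>0$, and the trajectory touches $\Sigma$ from the inactive side. None of these polynomials is divisible by $p_2$. So if any switching occurs in this region, $p$ and $\tilde p$ are coprime, and we identify states with their polynomials.

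An *inactive arc* runs from an exit point $A$ to an entry point $B$, and an *active arc* runs from $B$ to $A$. We record either by $Z=(a,\ell,m,b)$. Let $\bar a<-\lambda$ be the smallest real root of $\tilde p$. Let $\bar m$ be the smallest root of $s\tilde p$ in $(-\lambda,0]$, and $\bar b$ the largest real root of $s\tilde p$. Put
$$\mathcal O=(-\infty,\bar a)\times(-\lambda,\bar m)^2\times(\bar b,\infty).$$
On these four intervals, both $sp$ and $s\tilde p$ have the signs $+,-,-,+$.

**Lemma 2** *(Arcs):*

1. The exit points after which the filter activates again form an open set $\mathcal D$. It is preserved by increasing $a$ or $m$, and hence connected. For $A\in\mathcal D$, the inactive arc lasts a time $T\in(\pi/\omega,2\pi/\omega)$, depends smoothly on $A$, and has $\ell<m$. The integral of $w$ over it exceeds a fixed positive constant.
2. An active arc from an entry point with $\ell<\bar m$ ends if and only if $b>\bar b$. It then depends smoothly on $B$, lies in $\mathcal O$, and has $\ell<m$. With $d\varpi=ds/|s\tilde p(s)|$, every affine function $\psi$ satisfies
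$$\int_\ell^m\psi\,d\varpi=\int_{-\infty}^a\psi\,d\varpi+\int_b^\infty\psi\,d\varpi.\tag{5}$$
3. A limit in $\mathcal O$ of arcs of one kind is an arc of that kind. This remains true if $\zeta$ varies and converges in $(0,1)$.

*Proof.* 1) By (3), the nominal continuation from $A$ satisfies
$$p_2(D)\eta=\bigl(1-A(-\lambda)e^{-\lambda t}\bigr)/\lambda>1/\lambda .$$
After any zero with $\dot\eta\ge0$, it therefore dominates the positive step response of $1/(\lambda p_2)$ for a time $\pi/\omega$. This gives the bound on $\int w$.

The difference $\eta(t+2\pi/\omega)-e^{-2\pi\zeta/\omega}\eta(t)$ is a positive constant plus a multiple of $e^{-\lambda t}$. So if $\eta\ge0$ on $[0,2\pi/\omega]$, then $\eta\ge0$ forever. For $A\in\mathcal D$, the first positive zero $T$ thus lies in $(\pi/\omega,2\pi/\omega)$. It is simple, since otherwise $\eta\ge0$ on $[0,T+\pi/\omega]$. This gives openness and smoothness. By (2),
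$$e^{-\lambda T}=\frac{B(-\lambda)}{A(-\lambda)}=\frac{1+\lambda/b}{1+\lambda/a}\cdot\frac{1+\lambda/\ell}{1+\lambda/m}.\tag{6}$$
The first factor exceeds one, so $\ell<m$.

Now increase a root $r$ of $A$ to $r^*<0$. The function $y(t)=|r|\int_0^te^{r(t-t')}\eta(t')\,dt'$ satisfies $\eta=y-\dot y/r$, and the new margin is $y-\dot y/r^*$. At time $T$ it equals $(1-r/r^*)y(T)<0$, so the new point is in $\mathcal D$.

2) While $\eta<0$, the cubic $\Pi$ has roots $r_1<-\lambda<r_2<0<r_3$. They start from $(-\infty,\ell,b)$ and, if the arc ends, arrive at $(a,m,\infty)$. At a root $\nu$ of $\tilde p$, the value $\Pi(\nu)$ is multiplied by $e^{\nu t}$, so $r_k$ can equal $\nu$ only if it is constant. Hence $r_1<\bar a$ and $r_2<\bar m$, and an arc that ends lies in $\mathcal O$. From (2),
$$\dot r_k=\frac{r_k\,\tilde p(r_k)}{\prod_{j\ne k}(r_k-r_j)}.$$
If $b>\bar b$, all three roots increase, and eventually $\dot r_3\ge\epsilon r_3^2$ with $\epsilon>0$. The arc must therefore end, necessarily at an exit point, and $\ell<m$. Integrating the identity $\sum_k\psi(r_k)/\prod_{j\neq k}(r_k-r_j)=0$ in time gives (5).

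3) For active arcs this follows from part 2. For inactive arcs, pass to a subsequence on which $T$ converges. The limiting nominal solution has $\eta(T)=0$ and $\dot\eta(T)=1/(\ell b)<0$. It thus starts in $\mathcal D$, where arcs depend continuously on $A$ and $\zeta$. ∎

From now on, active arcs are those of Lemma 2(2). The arcs of each kind form a connected smooth surface.

**Lemma 3** *(Variations of arcs):* Let $W=AB$, and let $P$ be the mode of the arc.

1. The tangent vectors of the surface are
$$\delta r=\frac{rP(r)\rho(r)}{|W'(r)|},\qquad r\in\{a,\ell,m,b\},\tag{7}$$
where $\rho$ ranges over the affine functions.
2. *(Sign rule.)* For distinct arcs $Z,Z^*$ of the same kind, the vector
$$\Delta=(a^*-a,\ \ell-\ell^*,\ m-m^*,\ b^*-b)$$
has at most one zero entry, and its signs form a monotone sequence.
3. In the direction $\rho=m-s$, the root $m$ is fixed, $a$ increases, and $\ell,b$ decrease. The product $(m-\ell)(b-m)$ strictly decreases for inactive arcs and strictly increases for active arcs.
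4. In the direction $\rho=s-b$, the root $b$ is fixed, $a$ decreases, and $\ell,m$ increase. The product $(b-a)(b-m)$ strictly increases for inactive arcs and strictly decreases for active arcs.

*Proof.* Place $A$ at time $0$ and $B$ at time $\tau$, so that $\tau<0$ for active arcs. Integrating (2),
$$Ae^{s\tau}-B=sP(s)E(s),\qquad E(s):=\int_0^\tau e^{s(\tau-t)}\eta(t)\,dt.\tag{8}$$
Vary this identity, multiply by $A$, and use (8) again. The left side of
$$A\,\delta B-B\,\delta A-sAB\,\delta\tau=sP\rho\tag{9}$$
is then $sP$ times an entire function $\rho$. It is a polynomial of degree at most five, so $\rho$ is affine. At $a<\ell<m<b$, the derivative $W'$ has the signs $+,-,+,-$, and evaluating (9) there gives (7). Every affine $\rho$ occurs because the surface is two-dimensional.

For affine $\psi$, the residues of $\psi\rho/W$ sum to zero. By (7), the sum of $\psi(r)\,\delta r/(rP(r))$ over $r=a,m$ thus equals its sum over $r=\ell,b$. Integrating from $Z$ to $Z^*$ gives $\int\psi\chi\,ds/|sP|=0$, where
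$$\chi=\operatorname{sgn}(\Delta_1)\mathbf 1_{I_a}-\operatorname{sgn}(\Delta_2)\mathbf 1_{I_\ell}+\operatorname{sgn}(\Delta_3)\mathbf 1_{I_m}-\operatorname{sgn}(\Delta_4)\mathbf 1_{I_b}$$
and $I_r$ is the interval between $r$ and $r^*$. If $I_\ell$ and $I_m$ overlap, the overlap cancels and leaves two nonempty pieces in the same order. A nonzero function orthogonal to all affine functions changes sign at least twice. So $(\Delta_1,-\Delta_2,\Delta_3,-\Delta_4)$, with zeros deleted, has at least two sign changes. This is the sign rule.

Finally, let $F=e^{-s\tau}E$. Both $E$ and $F$ are positive on $\mathbb R$. For inactive arcs $E$ strictly increases and $F$ strictly decreases, and for active arcs the reverse holds. By (7) and (8), $\delta r=-\rho/(EA')$ at the roots of $A$, and $\delta r=-\rho/(FB')$ at those of $B$. In the two stated directions this gives
$$\delta\log[(m-\ell)(b-m)]=\frac{F(\ell)^{-1}-F(b)^{-1}}{B'(\ell)},\qquad
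\delta\log[(b-a)(b-m)]=\frac{E(a)^{-1}-E(m)^{-1}}{A'(m)}.$$
Both denominators are positive. ∎

The opposite behavior of the two kinds of arc yields a comparison principle. In its statement, the subscripts $0$ and $1$ refer to inactive and active arcs, all in $\mathcal O$.

**Lemma 4** *(Comparison):*

1. Let each of two distinct entry points $B,B^*$ end an inactive arc and start an active arc. If $b^*\le b$, $m_0\le m_0^*$, and $m_1^*\le m_1$, then $m_1<m_0$.
2. Let each of two distinct exit points $A,A^*$ end an active arc and start an inactive arc. If $m\le m^*$, $b_1^*\le b_1$, and $b_0\le b_0^*$, then $b_1<b_0$.

*Proof.* 1) The two pairs of arcs share $\Delta_2$ and $\Delta_4\le0$. The inactive pair has $\Delta_3\le0$ and the active pair has $\Delta_3\ge0$. If $\Delta_4=0$, the sign rule would give $\Delta_2$ both signs. Hence $b^*<b$, and the active pair gives $\ell^*<\ell$.

For either kind, move the unstarred arc as in Lemma 3(3). While $\ell>\ell^*$ and $b>b^*$, the sign rule gives $a<a^*$, so the arc stays in a compact subset of $\mathcal O$. By Lemma 2(3), the motion continues until $\ell=\ell^*$ or $b=b^*$.

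For inactive arcs, the pattern $(\Delta_2,\Delta_3,\Delta_4)=(+,\le0,0)$ is forbidden, so the motion stops with $\ell=\ell^*$ and $b\ge b^*$. For active arcs, $(0,\ge0,-)$ is forbidden, so it stops with $b=b^*$ and $\ell\ge\ell^*$.

Using the original roots, set $L(s)=(s-\ell)(b-s)-(s-\ell^*)(b^*-s)$. Lemma 3(3) now gives $L(m_0)>0>L(m_1)$. Since $L$ is affine and increasing, $m_1<m_0$.

2) The pairs share $\Delta_1$ and $\Delta_3\le0$. The active pair has $\Delta_4\le0$ and the inactive pair has $\Delta_4\ge0$. If $\Delta_3=0$, then $\Delta_1$ would have both signs. Hence $m<m^*$, and the inactive pair gives $a^*<a$.

Move the unstarred arc as in Lemma 3(4). The sign rule keeps $\ell<\ell^*$, so the motion continues until $a=a^*$ or $m=m^*$. For active arcs, $(\Delta_1,\Delta_3,\Delta_4)=(-,0,\le0)$ is forbidden, so it stops with $a=a^*$ and $m\le m^*$. For inactive arcs, $(0,-,\ge0)$ is forbidden, so it stops with $m=m^*$ and $a\ge a^*$.

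The affine function $L(s)=(s-a)(s-m)-(s-a^*)(s-m^*)$ therefore satisfies $L(b_1)>0>L(b_0)$. It is decreasing, because $L(m^*)>0$ and $m^*<b_0$. Hence $b_1<b_0$. ∎

*Proof of Theorem 2.* We show that two of the roots are eventually monotone along a trajectory, and then identify their limits.

*Reduction to arcs.* Lemma 1(2) and Section II-C cover the eventually active trajectories. By Lemmas 1(1) and 2(1), any other trajectory outside $\mathcal B$ eventually consists of infinitely many arcs $A_j\to B_j\to A_{j+1}$. If $\bar m<0$, then $e^{-\bar mt}\Pi(\bar m)$ has derivative $|\bar m|p(\bar m)e^{-\bar mt}w\ge0$, and $\int w=\infty$. Thus eventually $\Pi(\bar m)>0$, which gives $\ell_j<m_j<\bar m$. This inequality is automatic if $\bar m=0$. By Lemma 2(2), all late arcs lie in $\mathcal O$.

*Monotonicity.* Suppose that consecutive exit points differ, since otherwise the trajectory is periodic with two crossings. Consider the sequence
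$$\dots,\quad m_{j+1}-m_j,\quad b_j-b_{j+1},\quad m_{j+2}-m_{j+1},\quad b_{j+1}-b_{j+2},\quad\dots$$
Two consecutive nonnegative terms are followed by a positive one. Indeed, suppose that $m_j\le m_{j+1}$, $b_{j+1}\le b_j$, and $m_{j+2}\le m_{j+1}$. Lemma 4(1), applied to $(B_j,B_{j+1})$, gives the contradiction $m_{j+1}<m_j$. Likewise, suppose that $b_{j+1}\le b_j$, $m_{j+1}\le m_{j+2}$, and $b_{j+1}\le b_{j+2}$. Lemma 4(2), applied to $(A_{j+1},A_{j+2})$, gives the contradiction $b_j<b_{j+1}$. Reversing the order of each pair shows that two consecutive nonpositive terms are followed by a negative one.

The signs therefore alternate forever, or alternate until they become constant. In both cases,

(M) one of $(m_j)$ and $(b_j)$ is strictly monotone, and the other is eventually monotone.

*Limits.* Let the trajectory be bounded, or assume the saddle case. The limits then satisfy $m_\infty<0<b_\infty\le\infty$. We apply (5) to the active arcs $(a_{j+1},\ell_j,m_{j+1},b_j)$. The choices $\psi=s+\lambda$ and $\psi=s$ give
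$$\int_{-\infty}^a|s+\lambda|\,d\varpi\le\int_b^\infty(s+\lambda)\,d\varpi,\qquad \int_{-\infty}^a|s|\,d\varpi\ge\int_b^\infty s\,d\varpi.\tag{10}$$

If $b_\infty=\infty$, then $a_j\to-\infty$ by (10), and $\psi=1$ gives $\ell_j\to m_\infty$. Both $A_j$ and $B_j$ then tend to $1-s/m_\infty$. This is impossible, because (8) gives $|B_j|\le e^{-\zeta\pi/\omega}|A_j|$ at the roots of $p_2$.

If $\bar b<b_\infty<\infty$, then (10) confines $a_j$ to a compact subset of $(-\infty,\bar a)$. By (5), the mass $\varpi([\ell_j,m_{j+1}])$ stays between two positive constants. The lower bound gives $m_\infty>-\lambda$. If $m_\infty=\bar m$, the upper bound would give $\ell_j\to\bar m$, contradicting (6) and $T>\pi/\omega$. By (6) and $T<2\pi/\omega$, $\ell_j$ also stays away from $-\lambda$. The arcs thus remain in a compact subset of $\mathcal O$. By the sign rule, an arc of a given kind is determined by $(m,b)$, so the arcs converge. Their limits form a periodic orbit with two crossings.

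If $b_\infty=\bar b>0$, then $a_j\to\bar a$ by (10). The root $\bar a$ is simple, because $\tilde p$ has a positive root and an odd number of roots below $-\lambda$. With $\psi=s-\bar a$, the right side of (5) therefore tends to $+\infty$, which forces $m_\infty=\bar m<0$. We are thus in the saddle case, and $A_j\to A^{\rm u}$. By Lemma 2(1), $A^{\rm u}\in\mathcal D$, and its arc ends with $b=z$. By Lemma 2(2), the next active arc never ends. It has $\Pi(z)=0$, so it converges to the saddle. The resulting homoclinic loop is the limit set.

In the saddle case, an unbounded trajectory is therefore eventually active and lies in $\mathcal E$. Finally, if the homogeneous loop is asymptotically stable, all trajectories are bounded, so there is no saddle. The GES criterion then follows from Lemma 1(3). ∎

### C. Region of attraction for complex nominal poles

In the saddle case, (H) means $\mu_1<\lambda<\mu_2$. Let $\eta^{\rm u}$ be the inverse Laplace transform of $A^{\rm u}/(sp)$. If $\eta^{\rm u}\ge0$ for all time, set $z_{\rm hom}=\infty$. Otherwise let $T$ be its first positive zero, and let $z_{\rm hom}$ be the positive root of the entry polynomial
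$$B^{\rm u}(s)=\dot\eta^{\rm u}(T)s^2+\bigl[\ddot\eta^{\rm u}(T)+(\lambda+2\zeta)\dot\eta^{\rm u}(T)\bigr]s+1.$$
This threshold depends only on $p$, $\mu_1$, and $\mu_2$.

**Theorem 3** *(Region of attraction):* Assume (H) and the saddle case. Then $z_{\rm hom}>\mu_1$, and $z_{\rm hom}$ is nondecreasing in $\mu_1$ and $\mu_2$, strictly where it is finite. If $z\notin(\mu_1,\mu_2)$, the following hold.

- (a) If $z>z_{\rm hom}$, there is exactly one periodic orbit $\gamma$. Its nontrivial multipliers lie in $(0,1)$ and $(1,\infty)$, and $\partial\mathcal B=W^{\rm s}(\gamma)$.
- (b) If $z=z_{\rm hom}$, there is a homoclinic loop $\Gamma$ and no periodic orbit, and $\Gamma\subset\partial\mathcal B\subset W^{\rm s}(\boldsymbol\xi^\ast)$.
- (c) If $z<z_{\rm hom}$, there is neither a periodic orbit nor a loop, and $\partial\mathcal B=W^{\rm s}(\boldsymbol\xi^\ast)$.

In these three cases, every trajectory outside $\overline{\mathcal B}\cup W^{\rm s}(\boldsymbol\xi^\ast)$ diverges with $h\to0$.

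For $z\in(\mu_1,\mu_2)$, two weaker statements hold. If $z>z_{\rm hom}$, a periodic orbit exists, and every trajectory in $\partial\mathcal B$ tends to one. If $z<z_{\rm hom}$ and no periodic orbit exists, then $\partial\mathcal B=W^{\rm s}(\boldsymbol\xi^\ast)$.

*Proof.* We follow the unstable branch, count the periodic orbits, and then identify the boundary.

*The unstable branch.* By the sign rule, increasing $a$ or $m$ within $\mathcal D$ strictly decreases $b$. Together with Lemma 2(1), this gives the monotonicity of $z_{\rm hom}$.

If $z>z_{\rm hom}$, then $B^{\rm u}(z)<0$, so $\boldsymbol\xi^{\rm u}\in\mathcal E$. If $z=z_{\rm hom}$, there is a loop, as in the previous proof. If $z<z_{\rm hom}$, induction with Lemma 2 shows that every exit point of the branch has $a\le-\mu_2$ and $m\le-\mu_1$, and every entry point has $b\ge z_{\rm hom}>z$. The branch is then not eventually active, so it tends to the origin or to a periodic orbit.

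The set $\partial\mathcal B$ is nonempty, closed, invariant, and disjoint from $\mathcal B\cup\mathcal E$. Theorem 2 and (4) now give the two weaker statements, for every $z>0$.

Below we use the expansion
$$f:=\frac p{\tilde p}=1+\frac{k_0}{s-z}-\sum_{i=1}^2\frac{k_i}{s+\mu_i},$$
where $k_0,k_1,k_2>0$ because $\mu_1<\lambda<\mu_2$.

*No oscillation for $z\le\mu_1$.* We use a Popov-type argument. On a periodic orbit or loop, $\int\dot v\dot w=\int v\dot w=0$, and the Fourier transform of $\dot v$ is $f$ times that of $\dot w$. For a frequency $y$, put $x=y^2$ and $\theta_i=(z^2+x)/(\mu_i^2+x)$, and define
$$\begin{aligned}R(x)&:=(z^2+x)\operatorname{Re}f(iy)=z^2+x-k_0z-\textstyle\sum_ik_i\mu_i\theta_i,\\ J(x)&:=(z^2+x)\operatorname{Im}f(iy)/y=-k_0+\textstyle\sum_ik_i\theta_i.\end{aligned}$$
By Parseval's identity, $R$ and $J$ have mean zero under the energy spectrum of $\dot w$, weighted by $1/(z^2+x)$ and normalized. For a loop, we first subtract the limit of $v$.

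Since $z\le\mu_i$, $R$ is convex and $J$ is concave and nondecreasing. Jensen's inequality gives $R(\bar x)\le0\le J(\bar x)$ at the mean $\bar x$. As $R(0)<0$ and $R\to\infty$, $R$ has a single zero $x_c\ge\bar x$, and $J(x_c)\ge0$.

On the other hand, $\arg f(iy)$ goes from $\pi$ to $2\pi$ on $[0,\infty)$, because $p$ is Hurwitz and $\tilde p$ has one unstable root. The only crossing of the imaginary axis is thus at argument $3\pi/2$, so $J(x_c)<0$. This contradiction shows that $z_{\rm hom}>\mu_1$ and proves (c) for $z\le\mu_1$. From now on, $z\ge\mu_2$.

*Every periodic orbit is a saddle.* The two arcs of a periodic orbit share $W$. On affine functions, define
$$\langle\rho,\psi\rangle=\sum_{r=a,m}\frac{\rho(r)\psi(r)}{|W'(r)|}=\sum_{r=\ell,b}\frac{\rho(r)\psi(r)}{|W'(r)|}.$$
Let $F_A\rho$ be the affine interpolant of $f\rho$ at $a,m$, and $F_B\rho$ the one at $\ell,b$. Both operators are symmetric and positive definite. By (7), the return map has derivative $F_A^{-1}F_B$. Its eigenvalues are thus positive, and they lie strictly on opposite sides of $1$ if $Q(\rho)=\langle(F_B-F_A)\rho,\rho\rangle$ is indefinite.

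Let $M$ be the value of $\Pi$ at the midpoint of the active arc, whose duration is $S$. Then $W(\nu)=M(\nu)^2$ at the roots $\nu$ of $\tilde p$. Summing the residues of $f\rho^2/W$ gives
$$Q(\rho)=k_0\frac{\rho(z)^2}{M(z)^2}-\sum_ik_i\frac{\rho(-\mu_i)^2}{M(-\mu_i)^2}.$$
In particular, $Q(s-z)<0$. With time measured from the midpoint, (3) gives
$$\eta(t)=\frac1{\tilde p(0)}+\sum_\nu c_\nu e^{\nu t},\qquad c_\nu=\frac{M(\nu)}{\nu\tilde p'(\nu)}.\tag{11}$$
All $c_\nu$ are positive, because $M(\nu)$ has the sign of $B(\nu)$ and $-\mu_2<\ell<-\mu_1<z<b$. The equality $\eta(S/2)=\eta(-S/2)$ reads
$$c_z\sinh(zS/2)=\sum_ic_{-\mu_i}\sinh(\mu_iS/2).$$
Since $\sinh(x)/x$ increases and $\mu_i\le z$, this implies $zc_z\le\sum_i\mu_ic_{-\mu_i}$, that is, $\dot\eta(0)\le0$.

Choose $\rho$ with $\rho(-\mu_i)=M(-\mu_i)$. As $\sum_\nu\rho(\nu)/\tilde p'(\nu)=0$, we get $\dot\eta(0)=(M(z)-\rho(z))/\tilde p'(z)$. Hence $\rho(z)\ge M(z)>0$, and
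$$Q(\rho)\ge k_0-k_1-k_2=2\zeta+(\lambda-\mu_1)+(z-\mu_2)>0 .$$

*Counting.* Fix $\lambda$ and $\tilde p$, and let $n(\zeta)$ be the number of periodic orbits. Let $\iota(\zeta)=1$ if $z>z_{\rm hom}$, and $\iota(\zeta)=0$ otherwise. We show that $n-\iota$ is locally constant on $(0,1)$.

The argument for Lemma 2(3) shows that $z_{\rm hom}\in(0,\infty]$ is continuous in $\zeta$. The step *Limits* applies unchanged to a sequence of periodic orbits with $\zeta\to\zeta_0$, after passing to a subsequence on which $m$ and $b$ converge. Such orbits thus accumulate only on periodic orbits or on the loop. Periodic orbits are hyperbolic, so each has a locally unique continuation. It remains to count the orbits near the loop when $z=z_{\rm hom}$ at $\zeta_0$.

An active arc of duration $S>0$ joins an entry point $B$ to an exit point $A$ if and only if
$$A(-\mu_i)=e^{-\mu_iS}B(-\mu_i)\quad(i=1,2),\qquad B(z)=e^{-zS}A(z).\tag{12}$$
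For sufficiency, note that a function of the form (11) has at most three zeros, counted with multiplicity. It therefore has none between its downward and upward crossings.

Use $X=(A(-\mu_1),A(-\mu_2))$ as coordinates near $A^{\rm u}$, and let $B_X$ end the inactive arc from $A_X$. With $\varepsilon=e^{-\mu_1S}$, the first two equations for a periodic orbit become
$$X=\bigl(\varepsilon B_X(-\mu_1),\ |\varepsilon|^{\mu_2/\mu_1}B_X(-\mu_2)\bigr).$$
They have a unique small $C^1$ solution $X=(\varepsilon B^{\rm u}(-\mu_1),0)+o(\varepsilon)$, where $B^{\rm u}(-\mu_1)>0$. The third equation is
$$G(\varepsilon,\zeta):=B_X(z)-|\varepsilon|^{z/\mu_1}A_X(z)=0.$$
Increasing $X_1$ fixes $a$ and lowers $m$, so by (7) it raises $b$ at a positive rate. Hence $K:=\partial_\varepsilon G(0,\zeta_0)>0$. Since $G(0,\zeta)$ has the sign of $z_{\rm hom}-z$, the unique small root $\varepsilon$ is positive exactly when $z>z_{\rm hom}$. There are thus $\iota(\zeta)$ periodic orbits near the loop, and $n-\iota$ is constant.

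For $\zeta$ close to $1$, the function $\eta^{\rm u}$ is positive on the long interval $(0,\pi/\omega]$ and close to its positive limit afterwards. Then $A^{\rm u}\notin\mathcal D$, and by Lemma 2(1) no inactive arc lies in $\mathcal O$. So $n=\iota=0$ there, and $n=\iota$ everywhere. This proves (c).

*The boundary in case (a).* We know that $\partial\mathcal B\subset W^{\rm s}(\gamma)$, so $\gamma\subset\partial\mathcal B$. Trajectories of $\mathcal B$ that start near $\gamma$ leave along $W^{\rm u}(\gamma)$. Hence $\overline{\mathcal B}$ contains a point $\mathbf y\in W^{\rm u}(\gamma)\setminus\gamma$. If $\mathbf y$ were homoclinic to $\gamma$, all its arcs would lie in $\mathcal O$. By (M), a strictly monotone sequence would then have equal limits at $\pm\infty$. So $\mathbf y\in\mathcal B$. By the inclination lemma [19, Ch. 2], the iterates of any short curve transverse to the stable manifold of a saddle accumulate on its whole unstable manifold. Applied to the return map, this gives $W^{\rm s}(\gamma)\subset\partial\mathcal B$.

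*The boundary in case (b).* A trajectory with limit set $\Gamma$ would have $\varepsilon_j=e^{-\mu_1S_j}\to0$. By (12),
$$K\varepsilon_j(1+o(1))=B_{j+1}(z)=\varepsilon_{j+1}^{z/\mu_1}A_{j+2}(z).$$
This forces $\varepsilon_{j+1}>\varepsilon_j$ for large $j$, a contradiction. Thus $\partial\mathcal B\subset W^{\rm s}(\boldsymbol\xi^\ast)$, so $\boldsymbol\xi^\ast\in\partial\mathcal B$. Nearby trajectories of $\mathcal B$ must leave along $\Gamma$, so $\Gamma\subset\partial\mathcal B$.

In all three cases, the divergence claim now follows from Theorem 2. ∎

**Remark 1** *(Dependence on the gain):* Each gain equals $\mu_1$ or $\mu_2$. Raising it within the hypotheses of (a)–(c) therefore passes through these cases in order, with at most one transition value. As $\mu_1,\mu_2\to\lambda$, the threshold tends to its planar value at gain $\lambda$ whenever that value is finite. By [12, Thm. 2], this value exceeds $\lambda$ and is finite for suitable $\lambda$. All three cases thus occur with $z\ge\mu_2$.

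## IV. Examples

Consider the sideslip problem of [12, Sec. IV] at $30$ m/s, where the natural frequency is $8.54\ {\rm s^{-1}}$, $\zeta=0.711$, and the zero is $43.8\ {\rm s^{-1}}$. Add a first-order steering actuator of bandwidth $10\ {\rm s^{-1}}$. The constraint now has relative degree two. With gains $2$ and $20\ {\rm s^{-1}}$, we have $\mu_1<\lambda<\mu_2<z$, and $\mu_1\approx0.234$ in scaled time.

The transform of $\eta^{\rm u}$ is a positive multiple of
$$\frac{s+\mu_2}{s+\lambda}\cdot\frac{s+\mu_1}{sp_2}.$$
The first factor preserves positivity. The inverse transform of the second is positive on $(0,\pi/\omega]$, and afterwards it is at least $\mu_1-e^{-\zeta\pi/\omega}\sqrt{p_2(-\mu_1)}/\omega>0.17$. Hence $z_{\rm hom}=\infty$. By Theorem 3(c), the two-dimensional stable manifold of the saddle separates recovery from divergence.

Theorem 1 applies to the plant with poles $-50,-100,-150$ and zeros $-1,-2$, for which [12] computes a stable limit cycle at $\alpha=5$. The origin is GES for every $\alpha\ge50$. Likewise, $p=(s+1)^3$ with zeros $1\pm2i$ gives GES for every $\alpha\ge1$, although the active mode is unstable.

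## V. Beyond the sign condition

We use the following part of [12, Thm. 2]. For $0<\zeta<1$ and $z_0>0$, there is a gain $\beta\in(0,z_0)$ at which the planar loop with modes $p_2$ and $(s+\beta)(s-z_0)$ has a homoclinic loop with one inactive arc.

**Theorem 4** *(Chaos with a stable nominal loop):* Fix such $\zeta,z_0,\beta$, let $0<\lambda<\beta$, and put
$$p=(s+\lambda)p_2,\qquad \tilde p=(s+\alpha)(s+\beta)(s-z).$$
There are pairs $(\alpha,z)$ arbitrarily close to $(\lambda,z_0)$, with $\tilde p(-\lambda)<0$, for which the return map to $\Sigma$ has a compact invariant set that contains infinitely many periodic points and factors onto the full shift on two symbols.

*Proof.* The planar loop has margin polynomials $A_1=1+s/\beta$ at its exit and $B_1=1-s/z_0$ at its entry. Multiplying by $1+s/\lambda$ gives an inactive arc of $p$ with transversal ends and some duration $T$. The map $A\mapsto B$ is smooth near this arc, depends only on $p$, and satisfies (9).

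Divide (9) by $1+s/\lambda$ and evaluate at $-\beta$, $-\lambda$, and $z_0$. Use $\delta B(-\lambda)=e^{-\lambda T}\delta A(-\lambda)$ and $0<A_1(-\lambda)<1<B_1(-\lambda)$. We find that $\rho(-\beta)$, $\rho(-\lambda)$, and $\rho(z_0)$ are positive multiples of $\delta A(-\beta)$, $\delta A(-\lambda)$, and $\delta B(z_0)$. As $\rho$ is affine,
$$\delta B(z_0)=K_1\,\delta A(-\lambda)-K_2\,\delta A(-\beta),\qquad K_1,K_2>0.\tag{13}$$

Let $B_\alpha$ end the arc from $(1+s/\alpha)(1+s/\beta)$, and put $K_3=-B_\lambda(-\beta)>0$. At $\alpha=\lambda$, the function $B_\alpha(-\alpha)$ vanishes and has derivative $(e^{-\lambda T}A_1(-\lambda)-B_1(-\lambda))/\lambda<0$. For $\alpha$ slightly above $\lambda$, we can therefore define $S_0$ and $\epsilon$ by
$$e^{-(\beta-\alpha)S_0}=-B_\alpha(-\alpha),\qquad\epsilon=e^{-\beta S_0}.$$
Here $\tilde p(-\lambda)<0$, and $S_0\to\infty$ as $\alpha\downarrow\lambda$.

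Since $\lambda<\beta$, for a small fixed $H>0$ the function
$$\varphi(\sigma)=H-K_1e^{-\lambda\sigma}+K_2K_3e^{-\beta\sigma}$$
has opposite signs at the ends of each of two disjoint compact intervals $I_0,I_1$. Choose $z$ near $z_0$ with $B_\alpha(z)=H\epsilon$.

We solve (12), with $(\mu_1,\mu_2)=(\alpha,\beta)$, for a bi-infinite chain of arcs with active durations $S_0+\sigma_j$, where $\sigma_j\in I_0\cup I_1$. The first two equations express $X_{j+1}$ as a function of $X_j$ with Lipschitz constant $O(e^{-\alpha S_0})$. They thus have a unique small solution. It is continuous in $(\sigma_j)$, is periodic if $(\sigma_j)$ is, and satisfies, uniformly,
$$X_{j+1}=-\epsilon\bigl(e^{-\lambda\sigma_j},\,K_3e^{-\beta\sigma_j}\bigr)+o(\epsilon).$$
By (13), $B_{j+1}(z)=\epsilon\varphi(\sigma_j)+o(\epsilon)$. Since $z_0>\beta$, we have $e^{-zS_0}=o(\epsilon)$. The remaining equations are therefore
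$$\varphi(\sigma_j)+o(1)=0,\qquad j\in\mathbb Z.$$

Fix $\alpha$ so close to $\lambda$ that the error is smaller than $|\varphi|$ at the four endpoints. For every periodic binary sequence $(i_j)$, the Poincaré–Miranda theorem gives a periodic solution with $\sigma_j\in I_{i_j}$. The set of all solutions is compact and shift invariant. Its symbol sequences form a closed set containing all periodic ones, so every sequence occurs. By (12), each solution is a trajectory and is determined by its exit point $A_0$. These exit points form the required set. ∎

## VI. Conclusion

For three states, the position of a real nominal pole relative to the active eigenvalues can replace planar topology. With real poles and a gain at least the slowest decay rate, only real zeros obstruct global stability. With complex poles, condition (H) excludes chaos. It also preserves the planar trichotomy when the unstable rate of the saddle is not strictly between its stable rates. Theorem 4 shows that equilibria, periodic orbits, and loops do not account for all bounded behavior of three-state filters.

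We have not proved uniqueness of the periodic orbit for $z\in(\mu_1,\mu_2)$, nor extended the criterion of [12] for boundedness of the safe part of $\mathcal B$. These questions, and the dynamics outside the hypotheses of Theorems 1 and 2, remain open.
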